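# A Direct Cauchy Argument for the Boundary Point Mann Iteration in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive self-mapping, with a fixed point, of a closed convex subset of a real Hilbert space. He and Zhu (2013) showed that their boundary point Mann iteration, with parameters $\alpha_n$ and $\lambda_n$, converges strongly to the minimum-norm fixed point of $T$ if $\alpha_n/(1-\lambda_n)\to0$, $\sum\alpha_n(1-\lambda_n)=\infty$, and $\sum|\alpha_n-\alpha_{n-1}|<\infty$. We give a short, self-contained proof, which uses the first condition only through $\alpha_n\to0$. The iterates are compared with a subsequence of themselves along which the norm tends to its lower limit. One inequality then shows both that they form a Cauchy sequence and that the limit has minimum norm. The proof needs no weak convergence, demiclosedness principle, projection theorem, or auxiliary implicit iteration.

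## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is closed and convex, and $T:C\to C$ is *nonexpansive*, that is, $\|Tx-Ty\|\le\|x-y\|$ for $x,y\in C$. We suppose that $\operatorname{Fix}(T)=\{x\in C:Tx=x\}$ is nonempty.

The basic strongly convergent method for finding a fixed point is that of Halpern [1],
$$x_{n+1}=t_nu+(1-t_n)Tx_n,\qquad u\in C,\quad t_n\in[0,1]. \tag{1}$$
By Wittmann's theorem [2], it converges to the fixed point nearest to $u$ if $t_n\to0$, $\sum t_n=\infty$, and $\sum|t_n-t_{n-1}|<\infty$. Kim and Xu [3] studied the variant in which $Tx_n$ is replaced by a Mann step $y_n=\alpha_nx_n+(1-\alpha_n)Tx_n$. The minimum-norm fixed point corresponds to $u=0$, but this choice can push the iterates out of $C$. He and Zhu [4] therefore replaced $u$ by a multiple $\lambda_nx_n$ that stays in $C$:
$$x_{n+1}=\alpha_n\lambda_nx_n+(1-\alpha_n)y_n. \tag{2}$$
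Related algorithms appear in [5].

Convergence proofs for such schemes usually begin with the easy facts that $\{x_n\}$ is bounded and $\|x_n-Tx_n\|\to0$. The main work is to pass from there to strong convergence, and we know of three ways of doing it.

The usual way, taken in [4] and for (1) in [6, Theorem 30.1], constructs the limit in advance by projecting onto the closed convex set $\operatorname{Fix}(T)$. It then controls an inner product by combining weak compactness, the demiclosedness principle, and the variational inequality for the projection. A second way, due to Kohlenbach [7] and developed in [8, 9], removes weak compactness by working with approximate versions of the projection and of its variational inequality. A third way compares $x_n$ with Browder's path $z_t=tu+(1-t)Tz_t$, which must first be constructed and shown to converge [10, 11]. Dumitru and Leuştean [12] recently used this path to prove the Cauchy property, without weak compactness, for three-term recursions that include the form (2). Theirs is the closest earlier argument to ours that we know.

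The purpose of this paper is to prove the theorem of He and Zhu without constructing either a projection or a path. The iterates are themselves approximate fixed points, so they can serve as the points of comparison. If we choose them so that their norms tend to $r=\liminf\|x_n\|$, the error term in the resulting recursion is $r^2-\|x_{n+1}\|^2$. Its upper limit is zero *by the definition of $r$*. This observation replaces the estimate on which each of the three approaches spends its main effort. To our knowledge, this choice of comparison points has not been used before for these iterations.

Section 2 proves two elementary lemmas. Section 3 recalls the algorithm, proves the convergence theorem, and deduces the version with an arbitrary anchor.

## 2. Preliminaries

All convergence in $H$ is in norm. Both lemmas below are classical, and we prove them so that nothing rests on a citation.

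**Lemma 1** (see [11, 13]). *Let $a_n,\sigma_n\ge0$, $t_n\in[0,1]$, and $\delta_n\in\mathbb R$ satisfy*
$$a_{n+1}\le(1-t_n)a_n+t_n\delta_n+\sigma_n,\qquad n\ge1.$$
*If $\sum t_n=\infty$, $\limsup\delta_n\le0$, and $\sum\sigma_n<\infty$, then $a_n\to0$.*

*Proof.* Given $\varepsilon>0$, choose $N$ such that $\sum_{j\ge N}\sigma_j\le\varepsilon$ and $\delta_n\le\varepsilon$ for $n\ge N$. By induction,
$$a_n\le a_N\prod_{j=N}^{n-1}(1-t_j)+\varepsilon+\sum_{j=N}^{n-1}\sigma_j,\qquad n\ge N.$$
The product tends to zero because $1-t_j\le e^{-t_j}$. Hence $\limsup a_n\le2\varepsilon$. $\square$

**Lemma 2.** *Let $t,b,c\ge0$ with $t+b+c=1$, let $x,y,q\in H$, and put $z=bx+cy$. Then*
$$\|z-q\|^2\le b\|x-q\|^2+c\|y-q\|^2+t\bigl(\|q\|^2-\|z\|^2\bigr).$$

*Proof.* On expanding the squares in
$$t\|q\|^2+b\|x-q\|^2+c\|y-q\|^2-\|z-q\|^2,$$
all terms containing $q$ cancel. The expression therefore equals its value at $q=z$, which is at least $t\|z\|^2$. $\square$

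## 3. Iterative Algorithm

Following [4], put
$$h(x)=\inf\{\lambda\in[0,1]:\lambda x\in C\},\qquad x\in C.$$
The set in braces is closed and convex and contains $1$, so it is the interval $[h(x),1]$.

**Algorithm 3** (He and Zhu [4]). Given $x_0\in C$, $\{\alpha_n\}\subset(0,1)$, and any starting value $\lambda_{-1}\in[0,1]$, set, for $n\ge0$,
$$
\begin{aligned}
\lambda_n&=\max\{\lambda_{n-1},h(x_n)\},\\
y_n&=\alpha_nx_n+(1-\alpha_n)Tx_n,\\
x_{n+1}&=\alpha_n\lambda_nx_n+(1-\alpha_n)y_n.
\end{aligned}\tag{3}
$$

If $x_n\in C$, then $\lambda_nx_n$ and $y_n$ lie in $C$, and so does $x_{n+1}$. Thus the algorithm is well defined, and $\{\lambda_n\}$ is a nondecreasing sequence in $[0,1]$.

**Theorem 4.** *Suppose that the parameters of Algorithm 3 satisfy*

- (C1) $\alpha_n\to0$;
- (C2) $\sum_{n=1}^\infty\alpha_n(1-\lambda_n)=\infty$;
- (C3) $\sum_{n=1}^\infty|\alpha_n-\alpha_{n-1}|<\infty$.

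*Then $T$ has a unique fixed point $x^\dagger$ of minimum norm, and $\{x_n\}$ converges strongly to $x^\dagger$.*

This contains [4, Theorem 10], whose hypotheses are (C2), (C3), and the condition $\alpha_n/(1-\lambda_n)\to0$, which implies (C1).

*Proof.* The numbers
$$t_n=\alpha_n(1-\lambda_n),\qquad b_n=\alpha_n(1-\alpha_n+\lambda_n),\qquad c_n=(1-\alpha_n)^2$$
are nonnegative with sum $1$, and (3) reads
$$x_{n+1}=b_nx_n+c_nTx_n. \tag{4}$$

We begin by checking that the iterates are bounded approximate fixed points. For $p\in\operatorname{Fix}(T)$, (4) gives
$$\|x_{n+1}-p\|\le(1-t_n)\|x_n-p\|+t_n\|p\|\le\max\{\|x_n-p\|,\|p\|\}.$$
So $\|x_n\|$ and $\|Tx_n\|$ are bounded by some $M$. Subtracting consecutive instances of (4), we get
$$\|x_{n+1}-x_n\|\le(1-t_n)\|x_n-x_{n-1}\|+M\bigl(|b_n-b_{n-1}|+|c_n-c_{n-1}|\bigr).$$
The last bracket is at most $4|\alpha_n-\alpha_{n-1}|+(\lambda_n-\lambda_{n-1})$, which is summable by (C3) and telescoping. By (C2) and Lemma 1, $x_{n+1}-x_n\to0$. Since $b_n\to0$ and $c_n\to1$ by (C1), we also have $x_{n+1}-Tx_n\to0$. Hence
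$$\|x_n-Tx_n\|\to0. \tag{5}$$

Now put $r=\liminf_n\|x_n\|$. Let $\{q_k\}\subset C$ be any sequence with
$$\|q_k-Tq_k\|\to0,\qquad\limsup_k\|q_k\|\le r, \tag{6}$$
and set $a_n=\limsup_k\|x_n-q_k\|^2<\infty$. From
$$\|Tx_n-q_k\|\le\|x_n-q_k\|+\|Tq_k-q_k\|$$
we obtain $\limsup_k\|Tx_n-q_k\|^2\le a_n$. Apply Lemma 2 to (4) with $q=q_k$, and take the upper limit in $k$ with $n$ fixed. This gives
$$a_{n+1}\le(1-t_n)a_n+t_n\bigl(r^2-\|x_{n+1}\|^2\bigr). \tag{7}$$
The last bracket has upper limit $0$ by the definition of $r$, so Lemma 1 yields
$$a_n\to0. \tag{8}$$

It remains to make two choices of $\{q_k\}$. First take a subsequence of $\{x_n\}$ whose norms tend to $r$. It satisfies (6) by (5). Since $\|x_n-x_m\|\le\sqrt{a_n}+\sqrt{a_m}$, (8) shows that $\{x_n\}$ is a Cauchy sequence. Its limit $x^\dagger\in C$ has norm $r$ and is a fixed point by (5).

Next, if $p$ is any fixed point with $\|p\|\le r$, take $q_k=p$ for all $k$. Then (8) says that $x_n\to p$, so $p=x^\dagger$. Thus every other fixed point has norm greater than $\|x^\dagger\|$. $\square$

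**Remark 5.** The argument up to (5) is the standard one (compare [2, 4]), shortened by writing the iteration as (4). The fact that $T$ does not increase $\limsup_k\|\cdot-q_k\|$ is familiar from Edelstein's method of asymptotic centers [14], although we never minimize this function. The simplification lies in (7) and the choice of $\{q_k\}$. Together they replace the convexity of $\operatorname{Fix}(T)$, the projection theorem and its variational inequality, weak sequential compactness, the weak closedness of $C$, and the demiclosedness principle. The weakening of the first hypothesis to (C1) is only a by-product. For mappings defined on all of $H$, convergence of (4) under such conditions also follows from [12, Theorem 5.3].

Finally, a translation gives the result for the second algorithm of [4], in which the origin is replaced by a point $u\in H$. Put
$$h_u(x)=\inf\{\lambda\in[0,1]:(1-\lambda)u+\lambda x\in C\},\qquad x\in C.$$

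**Algorithm 6** (He and Zhu [4]). With starting data as in Algorithm 3, set, for $n\ge0$,
$$
\begin{aligned}
\lambda_n&=\max\{\lambda_{n-1},h_u(x_n)\},\\
y_n&=\alpha_nx_n+(1-\alpha_n)Tx_n,\\
x_{n+1}&=\alpha_n\bigl((1-\lambda_n)u+\lambda_nx_n\bigr)+(1-\alpha_n)y_n.
\end{aligned}\tag{9}
$$

The next statement contains [4, Theorem 12].

**Theorem 7.** *Let $u\in H$, and suppose that the parameters of Algorithm 6 satisfy (C1)–(C3). Then $\{x_n\}$ converges strongly to the unique fixed point of $T$ nearest to $u$.*

*Proof.* We have $(1-\lambda)u+\lambda x\in C$ exactly when $\lambda(x-u)\in C-u$. Hence $\{x_n-u\}$ is generated by Algorithm 3, with the same parameters, for the set $C-u$ and the nonexpansive mapping $v\mapsto T(v+u)-u$. The fixed point set of this mapping is $\operatorname{Fix}(T)-u$, so Theorem 4 gives the conclusion. $\square$
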